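\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\Hh}{\mathcal H^1}
\newcommand{\Ll}{\mathcal L^2}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Slip lines in collision-minimizing flow]{Slip lines in collision-minimizing crowd flow and plane rigid plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

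\begin{document}

\begin{abstract}
We determine the interior singularities of constant-density crowd flows that minimize the collision energy of Ashrafyan and Gomes. This energy is a multiple of the total variation of the symmetric gradient of a planar divergence-free velocity. Our results therefore also apply to plane-strain flows of a homogeneous rigid--perfectly plastic material without body forces. For every local minimizer on a bounded simply connected Lipschitz domain, we prove that the stream function is locally a difference of convex functions. In particular, the velocity is locally bounded and of locally bounded variation. We then show that the singular part of its gradient is a superposition of two families of slip lines. These curves run from boundary to boundary, have locally square-integrable curvature, and satisfy Hencky's relations. Curves of one family are disjoint, and curves of different families meet only at right angles. The velocity has a tangential jump of constant size along countably many of them and is continuous at every other point. Finally, on open sets where the collision intensity has a positive lower bound, the dual field is locally Lipschitz and defines a Hencky--Prandtl net.
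\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a dense crowd, neighboring agents approach one another wherever the flow is sheared or compressed. Ashrafyan and Gomes \cite{AG} derived a functional that measures this effect. For a stationary flow of constant density with velocity $v=D^\perp\psi$, it is
\[
\mathcal J[\psi]=\frac1\pi|TD^2\psi|(\Omega)=\frac{\sqrt2}{\pi}|Ev|(\Omega),
\qquad TD^2\psi=(2\psi_{12},\,\psi_{11}-\psi_{22}),
\]
where $Ev$ is the symmetric gradient. They asked which flow geometries minimize $\mathcal J$ under a prescribed boundary flux, and they obtained minimizers for which $TD^2\psi$ is a measure. Their theory leaves open the regularity of these minimizers and the way in which collisions can concentrate.

The same question arises in mechanics. Up to a constant, $\mathcal J$ is the dissipation of a rigid--perfectly plastic material in plane strain. Since the work of Hencky \cite{Hencky}, such flows have been constructed by the slip-line method; see \cite{Hill}. According to this method, velocity discontinuities lie on two orthogonal families of characteristics, keep a constant size along them, and cannot end inside the material. Along each characteristic, the mean stress changes by plus or minus twice the change of the tangent angle, in units of the yield stress. These rules are derived for piecewise smooth solutions. The existence theory \cite{Temam,BFrigid} only gives a velocity of bounded deformation and a bounded measurable deviatoric stress.

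General results on bounded deformation describe the jump set and the direction of the singular strain up to null sets \cite{ACD,DPR}. They do not give the rules above, and by Ornstein's theorem \cite{Ornstein} the full gradient of a field of bounded deformation need not be a measure. Gradient integrability for minimizers was proved in \cite{GK,BEG} under ellipticity conditions that exclude one-homogeneous integrands. For models with an elastic energy, the stress belongs to $W^{1,2}_{\rm loc}$ \cite{BeFr,FS}. This fails in the rigid case (Example~\ref{ex:bending}). The closest work is that of Babadjian and Francfort \cite{BF1,BF2}, who study the characteristics of a scalar elasto-plastic model. In \cite{BF1} they describe them on convex open sets where the stress constraint is saturated. They also point out the connection with slip-line theory, and that their method does not reach the vectorial problem \cite[Remarks~1.1 and~1.2]{BF1}.

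We prove the slip-line rules above for every local minimizer of $\mathcal J$ on a bounded simply connected Lipschitz domain, with no regularity assumption on the minimizer. First, $\psi$ is locally a difference of convex functions, with a scale-invariant estimate (Theorem~\ref{thm:interior}). Our main result, Theorem~\ref{thm:slip}, decomposes the entire singular part of $D^2\psi$, including its Cantor part, into two families of curves of class $W^{2,2}_{\rm loc}$. These curves cross the domain and satisfy Hencky's relations. Two of them can meet only if they belong to different families, and then they are orthogonal. Theorem~\ref{thm:pointwise} classifies the singularities at \emph{every} interior point: in a suitable orthonormal frame $(\tau,n)$,
\[
\psi(x_0+x)=\psi(x_0)+\ell\cdot x+\frac{m_+}2|x\cdot n|-\frac{m_-}2|x\cdot\tau|+o(|x|).
\]
Each coefficient $m_\pm\ge0$ is constant along the corresponding curve, and $v$ is continuous wherever both vanish. For a crowd, this means that an optimal flow has no isolated point of discontinuity, and that a line along which agents slide or turn abruptly cannot fade, branch, or close up. For the absolutely continuous part, we obtain a locally Lipschitz net of characteristics on open sets where the collision intensity has a positive lower bound (Theorem~\ref{thm:net}). We make no claim of regularity up to $\partial\Omega$.

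The proof starts from the fact that mollification at scale $r$ lowers the energy of a minimizer locally by at most $Cr^2$. Comparison with mollifications goes back to De Giorgi's work on minimal boundaries; see \cite{Giusti}. Here it replaces the stress estimates of \cite{BeFr,FS}. Combined with the Codazzi equations, it controls the divergence of the positive part of the cofactor matrix of the Hessian, to which Serre's compensated integrability \cite{Serre} applies. Truncating this matrix at large eigenvalues isolates its singular part. We then use Hencky's relation to choose an orientation of the slip directions. With this orientation, each family becomes a divergence-free vector measure, and the slip lines are the level curves of its potential.

Section~\ref{sec:notation} collects notation. Section~\ref{sec:defect} introduces the dual field and compares a minimizer with its mollifications. Section~\ref{sec:interior} proves the interior estimates, and Section~\ref{sec:slip} contains the structure theorems. Section~\ref{sec:examples} shows that the singularities we describe do occur.

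\section{Notation}\label{sec:notation}

Throughout, $\Omega\subset\R^2$ is a bounded simply connected Lipschitz domain, $B_r(x)$ is an open ball, and $B_r=B_r(0)$. We write $\Ll$ for Lebesgue measure and $\Hh$ for length. We identify $\R^2$ with $\mathbb C$, so that $iw$ is the rotation of $w$ by a right angle. A dot always denotes the Euclidean product. We set $D^\perp f=(\partial_2f,-\partial_1f)$ and write $\partial_w$ for the derivative in the direction $w$. For a kernel $k$, we set $k_r=r^{-2}k(\cdot/r)$.

For a symmetric $2\times2$ matrix $A$ and $z\in\R^2$, let
\[
TA=(2A_{12},A_{11}-A_{22}),\qquad
T^*z=\begin{pmatrix}z_2&z_1\\ z_1&-z_2\end{pmatrix},\qquad
\sigma(z)=-(z_2+iz_1).
\]
Then $z\cdot TA=T^*z:A$, and $|TA|$ is the difference between the larger and the smaller eigenvalue of $A$. Moreover,
\begin{equation}\label{eq:algebra}
T^*TA=2A-(\tr A)I,\qquad (T^*z)^2=|z|^2I,\qquad D\Delta u=\div(T^*TD^2u).
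\end{equation}
We set $\cof A=(\tr A)I-A$, so that $\div\cof D^2u=0$. For real $a$, we write $a^\pm=\max\{\pm a,0\}$. The matrix $A^+$ is obtained by replacing the eigenvalues of $A$ with their positive parts. It is the projection of $A$ onto the positive semidefinite cone, hence a Lipschitz function of $A$.

A \emph{cross-cut} is an injective curve $\gamma:(0,L)\to\Omega$, parametrized by arclength, with $L<\infty$ and with both ends tending to points of $\partial\Omega$. We identify it with its image, which is relatively closed in $\Omega$.

\section{The mollification defect}\label{sec:defect}

\subsection{Local minimizers and the dual field}

As in \cite{AG}, let $\mathcal X_T(\Omega)$ be the space of functions $\psi\in W^{1,1}(\Omega)$ for which $TD^2\psi$ is a finite measure. The following assumption is in force in Sections~\ref{sec:defect}--\ref{sec:slip}.

\begin{hyp}[Local minimality]\label{hyp:min}
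The function $\psi\in\mathcal X_T(\Omega)$ satisfies $\mathcal J[\psi]\le\mathcal J[\psi+h]$ for every $h\in\mathcal X_T(\Omega)$ with compact support in $\Omega$.
\end{hyp}

Compactly supported variations preserve the boundary flux, so every relaxed minimizer in \cite[Theorem~5.4]{AG} satisfies Assumption~\ref{hyp:min}. We write
\[
v=D^\perp\psi,\qquad \mu=|TD^2\psi|,\qquad TD^2\psi=q\mu,
\]
where $q$ is a fixed Borel field of unit vectors. The collision measure is $\mu/\pi$. The next lemma is a local form of the duality in \cite[Proposition~5.7]{AG}.

\begin{lemma}[Dual field]\label{lem:dual}
There is $Z\in L^\infty(\Omega;\R^2)$ with $|Z|\le1$ and
\begin{equation}\label{eq:EL}
\int_\Omega Z\cdot TD^2h\,dx=0\qquad\text{for every }h\in C_c^\infty(\Omega),
\end{equation}
and there are $\psi_k\in C^\infty(\Omega)\cap\mathcal X_T(\Omega)$ with $\psi_k\to\psi$ in $W^{1,1}(\Omega)$, $|TD^2\psi_k|\overset*\rightharpoonup\mu$, and
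\begin{equation}\label{eq:gap}
\int_\Omega\bigl(|TD^2\psi_k|-Z\cdot TD^2\psi_k\bigr)\,dx\to0.
\end{equation}
\end{lemma}

\begin{proof}
We use the construction in the proof of \cite[Theorem~5.5]{AG}, which is valid for every element of $\mathcal X_T(\Omega)$. It gives smooth functions $\psi_k=\psi+\sum_l h_{k,l}$ with $\psi_k\to\psi$ in $W^{1,1}(\Omega)$ and $\|TD^2\psi_k\|_{L^1}\to\mu(\Omega)$. In particular, $|TD^2\psi_k|\overset*\rightharpoonup\mu$. Here $h_{k,l}=\varphi_l(\psi_{k,l}-\psi)$, where $\{\varphi_l\}\subset C_c^\infty(\Omega)$ is a fixed partition of unity and $\psi_{k,l}$ is a mollification of $\psi$. The estimates in that proof give $\sum_l|TD^2h_{k,l}|(\Omega)\le3\mu(\Omega)+1$.

Let $Y$ be the closure of $\{TD^2h:h\in C_c^\infty(\Omega)\}$ in $L^1$. Since $h_{k,l}-h_{1,l}\in C_c^\infty(\Omega)$, we have $TD^2(\psi_k-\psi_1)\in Y$. Apply Assumption~\ref{hyp:min} to $h+\sum_{l\le N}h_{1,l}$ with $h\in C_c^\infty(\Omega)$, and let $N\to\infty$. This gives $\dist_{L^1}(TD^2\psi_1,Y)\ge\mu(\Omega)$. By the Hahn--Banach theorem, there is $Z$ with $|Z|\le1$ that annihilates $Y$ and satisfies
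\[
\int_\Omega Z\cdot TD^2\psi_k\,dx=\int_\Omega Z\cdot TD^2\psi_1\,dx\ge\mu(\Omega).
\]
This proves \eqref{eq:gap}.
\end{proof}

We fix such a field $Z$. Since $\Omega$ is simply connected, \eqref{eq:EL} gives a distribution $p$ with $\partial_1p=\partial_2Z_2-\partial_1Z_1$ and $\partial_2p=\partial_1Z_2+\partial_2Z_1$. Equivalently,
\begin{equation}\label{eq:pressure}
(\partial_1-i\partial_2)\sigma(Z)=i(\partial_1+i\partial_2)p.
\end{equation}
In plasticity, $Z$ represents the deviatoric stress, $p$ is the mean stress, and \eqref{eq:pressure} is the equilibrium equation. All these properties are preserved when $(\psi,q,Z,p)$ is replaced with $(-\psi,-q,-Z,-p)$. We refer to this as \emph{reversing signs}.

\subsection{Comparison with a mollification}

Consider the kernels
\[
\rho(x)=\frac{\mathbf 1_{B_1}(x)}{2\pi|x|},\qquad
K(x)=\frac{|x|-1-\log|x|}{2\pi}\,\mathbf 1_{B_1}(x).
\]
A direct computation gives $\int\rho=1$, $\int K=1/12$, and
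\begin{equation}\label{eq:K}
r^2\Delta(K_r)=\rho_r-\delta_0,\qquad r|D(K_r)|\le\rho_r.
\end{equation}
We also fix a radial mollifier $\phi$ that is the fourth power of a function in $C_c^\infty(B_1)$. Then
\begin{equation}\label{eq:phi}
\phi_r\le C\rho_r,\qquad r|D(\phi_r)|\le C\phi_r^{3/4}\rho_r^{1/4}.
\end{equation}
For $\dist(x,\partial\Omega)>r$, we set $\psi^r(x)=(\psi*\phi_r)(x)$ and define the \emph{defect}
\[
d_r(x)=\int\rho_r(x-y)\bigl(1-Z(x)\cdot q(y)\bigr)\,d\mu(y).
\]
Since $|Z|\le1=|q|$,
\begin{equation}\label{eq:square}
|Z(x)-q(y)|^2\le2\bigl(1-Z(x)\cdot q(y)\bigr).
\end{equation}

\begin{lemma}[Comparison estimate]\label{lem:comparison}
Suppose that $B_4\subset\Omega$. Fix $\eta\in C_c^\infty(B_3;[0,1])$ with $\eta=1$ on $B_2$, and set
\[
E=\mu(B_4)+\|\psi\|_{W^{1,1}(B_4)},\qquad \mathcal D_r=r^{-2}\int\eta^4d_r\,dx.
\]
For $0<r<1/4$, with $C$ depending only on $\eta$ and $\phi$,
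\[
\mathcal D_r\le C\Bigl(E+\int\eta^2|\Delta\psi^r|\,dx\Bigr).
\]
\end{lemma}

\begin{proof}
Set $\zeta=\eta^4$, $Q_k=TD^2\psi_k$, and $u_k=\psi_k*\rho_r-\psi_k$. Testing \eqref{eq:EL} with $\zeta u_k$ gives
\begin{align*}
\int\zeta\bigl(|Q_k|*\rho_r-Z\cdot(Q_k*\rho_r)\bigr)
&=\int(\zeta*\rho_r-\zeta)|Q_k|+\int\zeta(|Q_k|-Z\cdot Q_k)\\
&\quad+2\int D\zeta\cdot(T^*Z)Du_k+\int u_k\,Z\cdot TD^2\zeta.
\end{align*}
The functions $\zeta*\rho_r$ and $(\zeta Z)*\rho_r$ are continuous and compactly supported in $\Omega$, so Lemma~\ref{lem:dual} allows us to pass to the limit. With $u=\psi*\rho_r-\psi$, we obtain
\begin{equation}\label{eq:identity}
r^2\mathcal D_r=\int(\zeta*\rho_r-\zeta)\,d\mu+2\int D\zeta\cdot(T^*Z)Du\,dx+\int u\,Z\cdot TD^2\zeta\,dx.
\end{equation}
The first term is at most $Cr^2E$ because $\rho$ is even.

For the second term, \eqref{eq:algebra} and \eqref{eq:K} give $u=r^2K_r*\Delta\psi$ and
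\[
Du(x)=r^2\int T^*q(y)\,D(K_r)(x-y)\,d\mu(y).
\]
We write $T^*Z(x)\,T^*q(y)=I+T^*(Z(x)-q(y))\,T^*q(y)$. After an integration by parts in $x$, the identity matrix contributes $-2r^2\int K_r*\Delta\zeta\,d\mu$, which is at most $Cr^2E$. By \eqref{eq:K}, \eqref{eq:square}, and the Cauchy--Schwarz inequality, the remainder is at most
\[
Cr\iint\eta^2(x)\rho_r(x-y)|Z(x)-q(y)|\,d\mu(y)\,dx\le Cr^2\sqrt{E\mathcal D_r}.
\]

For the third term, note that $K-\phi/12$ is radial, square integrable, and has integral zero. It therefore equals $\Delta\chi$ for some $\chi\in W^{2,2}(\R^2)$ vanishing outside $B_1$. Since $\Delta^2\psi=\div\div(T^*q\,\mu)$,
\[
r^{-2}u(x)=\frac1{12}\Delta\psi^r(x)+\int(TD^2\chi)_r(x-y)\cdot q(y)\,d\mu(y).
\]
As $|D^2\zeta|\le C\eta^2$, the third term is at most $Cr^2(E+\int\eta^2|\Delta\psi^r|)$. Finally, $\mathcal D_r\le2r^{-2}E$ is finite, so Young's inequality absorbs $\sqrt{E\mathcal D_r}$.
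\end{proof}

\section{Interior estimates}\label{sec:interior}

The energy alone does not control the last term in Lemma~\ref{lem:comparison}. We bound this term by the square root of the defect, which closes the estimate.

\subsection{Truncation of the Hessian}

Let $a\ge b$ be the eigenvalues of $D^2\psi^r$. Where $a>b$, let $e_a$ and $e_b=ie_a$ be corresponding unit eigenvectors. For $t\in\R$, set
\[
M_t^r=(\cof D^2\psi^r-tI)^+,\qquad
G_r=r^{-1}d_r^{1/2}(\mu*\rho_r)^{1/4}(\mu*\phi_r)^{1/4}.
\]

\begin{lemma}[Divergence of the truncation]\label{lem:truncation}
Almost everywhere in the domain of $\psi^r$, we have $\mu*\phi_r\le a-b+Cd_r$ and, for every $w\in\R^2$ with $|w|\le1$,
\begin{equation}\label{eq:divM}
|w\cdot\div M_t^r|\le C\,\mathbf 1_{\{b<t<a\}}\frac{(t-b)+(a-t)|w\cdot e_a|}{a-b}\,G_r.
\end{equation}
In particular,
\begin{equation}\label{eq:divMsimple}
|\div M_t^r|\le CG_r\le Cr^{-1}d_r^{1/2}(\mu*\rho_r)^{1/2}.
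\end{equation}
The constants depend only on $\phi$.
\end{lemma}

\begin{proof}
Since $a-b=|TD^2\psi^r|\ge Z\cdot TD^2\psi^r$, the first assertion follows from $\phi_r\le C\rho_r$.

The field $M_t^r$ is locally Lipschitz. It vanishes on $\{a\le t\}$ and agrees with the divergence-free field $\cof D^2\psi^r-tI$ on $\{b\ge t\}$. Hence its divergence vanishes almost everywhere on these sets. On the open set $\{b<t<a\}$, we have $M_t^r=(a-t)e_b\otimes e_b$, and locally $e_a=e^{i\theta}$ with $\theta$ smooth. Differentiating the spectral decomposition gives
\[
D^3\psi^r[e_a,e_a,w]=\partial_wa,\qquad D^3\psi^r[e_a,e_b,w]=(a-b)\partial_w\theta.
\]
Since $\partial_we_b=-(\partial_w\theta)e_a$ and $D^3\psi^r$ is symmetric,
\begin{equation}\label{eq:codazzi}
\div M_t^r=\frac{t-b}{a-b}\,D^3\psi^r[e_a,e_b,e_a]\,e_b-\frac{a-t}{a-b}\,D^3\psi^r[e_a,e_b,e_b]\,e_a.
\end{equation}

Fix a point $x$ of this set, and let $\hat q=TD^2\psi^r(x)/|TD^2\psi^r(x)|$. Then $e_a\cdot(T^*\hat q)e_b=0$, so
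\[
D^3\psi^r(x)[e_a,e_b,w]=\frac12\int\partial_w(\phi_r)(x-y)\;e_a\cdot T^*(q(y)-\hat q)e_b\,d\mu(y),
\]
where $e_a$ and $e_b$ are evaluated at $x$. Moreover,
\[
\int\phi_r(x-y)|q(y)-\hat q|^2\,d\mu(y)=2\bigl(\mu*\phi_r-(a-b)\bigr)(x)\le Cd_r(x).
\]
By \eqref{eq:phi} and H\"older's inequality, $|D^3\psi^r[e_a,e_b,w]|\le CG_r$ for $|w|\le1$. Inserting this in \eqref{eq:codazzi} proves \eqref{eq:divM}.
\end{proof}

The determinant bound in the next lemma is the planar case of Serre's inequality \cite[Theorem~2.3]{Serre}. We include a proof because we also need the convex function.

\begin{lemma}[Convex majorant]\label{lem:majorant}
Let $M$ be a compactly supported Lipschitz field of positive semidefinite symmetric matrices on $\R^2$. There is a convex function $u:\R^2\to\R$ with
\[
\cof D^2u\ge M\Ll,\qquad \|Du\|_{L^\infty}\le C\|\div M\|_{L^1},
\]
where $C$ is universal. Consequently, $\int\det M\,dx\le C\|\div M\|_{L^1}^2$.
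\end{lemma}

\begin{proof}
Write $\div M=f=|f|e$ with $|e|=1$, and let $L_x=\{x-se(x):s>0\}$. The measure $e(x)\otimes e(x)\,\Hh\res L_x$ has divergence $-e(x)\delta_x$. Thus
\[
M'=\int|f(x)|\,e(x)\otimes e(x)\,\Hh\res L_x\,dx
\]
is positive semidefinite, with $\div M'=-f$ and $\tr M'(B_R)\le2R\|f\|_{L^1}$. The symmetric measure $M\Ll+M'$ is divergence-free, so it equals $\cof D^2u$ for some $u$, which is convex. Convex functions satisfy $\operatorname{osc}_{B_R}Du\le CR^{-1}\Delta u(B_{2R})$. Letting $R\to\infty$ and subtracting a linear function gives the gradient bound. The integral of $\det M$ is at most the Monge--Amp\`ere mass of $u$, which is at most $\pi\|Du\|_{L^\infty}^2$.
\end{proof}

\subsection{Difference of convex functions}

\begin{theorem}[Interior estimate]\label{thm:interior}
Under Assumption~\ref{hyp:min}, let $B_{4R}(x_0)\subset\Omega$. Then
\begin{equation}\label{eq:defect}
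\int_{B_{2R}(x_0)}d_r\,dx\le C\frac{r^2}{R^2}\,\mu(B_{4R}(x_0))\qquad\text{for }0<r<R/4.
\end{equation}
Moreover, $\psi=\psi_0+u_1-u_2$ on $B_R(x_0)$, where $\psi_0$ is the stream function of a rigid motion and $u_1,u_2$ are convex, with
\begin{equation}\label{eq:DC}
\|Du_l\|_{L^\infty(B_R(x_0))}+\frac{|D^2u_l|(B_s(x))}s\le C\,\frac{\mu(B_{4R}(x_0))}R
\end{equation}
for $l=1,2$ and every $B_s(x)\subset B_R(x_0)$. The constant $C$ is universal. In particular, $v\in L^\infty_{\rm loc}\cap BV_{\rm loc}(\Omega;\R^2)$.
\end{theorem}

\begin{proof}
By scaling, we may take $x_0=0$ and $R=1$. By the Poincar\'e inequality for fields of bounded deformation \cite{Temam}, there is a stream function $\psi_0$ of a rigid motion with $\|\psi-\psi_0\|_{W^{1,1}(B_4)}\le C\mu(B_4)$. Subtracting it does not change $\mu$, $q$, or $Z$. We may therefore assume that $E\le C\mu(B_4)$ in Lemma~\ref{lem:comparison}.

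\medskip\noindent\textbf{The defect.}
For $h\in C_c^\infty(\R^2)$, the function $\Delta h$ is the Beurling transform of $h_{11}-h_{22}+2ih_{12}$. We apply the weak $(1,1)$ estimate for this transform to the product of $\psi^r$ and a cutoff equal to one on $B_3$. Since weak $L^1$ embeds in $L^{2/3}$ on bounded sets, and $b^+\le|\Delta\psi^r|$,
\[
\|b^+\|_{L^{2/3}(B_3)}\le CE.
\]
Set $X=\|\eta^2b^+\|_{L^2}$. H\"older's inequality gives $\int\eta b^+\le C\sqrt{EX}$. Since $|M_0^r|\le C(a-b+b^+)$, we obtain from \eqref{eq:divMsimple} that
\begin{equation}\label{eq:divcut}
\|\div(\eta^2M_0^r)\|_{L^1}\le C\bigl(\sqrt{E\mathcal D_r}+E+\sqrt{EX}\bigr).
\end{equation}
On the other hand, $\det M_0^r=a^+b^+\ge(b^+)^2$. By Lemma~\ref{lem:majorant}, $X$ is at most a constant times the left-hand side of \eqref{eq:divcut}. Hence $X\le C(E+\sqrt{E\mathcal D_r})$. Reversing signs gives the same bound for $\|\eta^2a^-\|_{L^2}$. Now
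\[
|\Delta\psi^r|=|a+b|\le(a-b)+2b^++2a^-,
\]
so Lemma~\ref{lem:comparison} yields $\mathcal D_r\le C(E+\sqrt{E\mathcal D_r})$. Therefore $\mathcal D_r\le CE$, which proves \eqref{eq:defect}.

\medskip\noindent\textbf{The convex functions.}
The left-hand side of \eqref{eq:divcut} is now at most $CE$. Lemma~\ref{lem:majorant} gives convex functions $u^r$ with $u^r(0)=0$ and $|Du^r|\le CE$ such that, on $B_2$,
\[
\cof D^2u^r\ge M_0^r\ge\cof D^2\psi^r.
\]
Thus $u^r-\psi^r$ is convex on $B_2$. Along a sequence $r\to0$, the functions $u^r$ converge locally uniformly to a convex function $u_1$ with $|Du_1|\le CE$. The function $u_2=u_1-\psi$ is convex on $B_2$ and has norm at most $CE$ in $L^1(B_2)$. Hence $|Du_2|\le CE$ on $B_1$. Finally, $|D^2u_l|(B_s(x))\le\Delta u_l(B_s(x))\le CEs$ by the divergence theorem.
\end{proof}

By a covering argument, for every open $V\Subset\Omega$ and all sufficiently small $r$,
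\begin{equation}\label{eq:local}
\int_V\bigl(r^{-2}d_r+\mu*\rho_r+|D^2\psi^r|+|\det D^2\psi^r|\bigr)\,dx\le C_V.
\end{equation}
For the last term, write $\psi$ locally as a difference of Lipschitz convex functions. Then use the inequality $|\det(A-A')|\le\det(A+A')$ for positive semidefinite $2\times2$ matrices, and the bound on the Monge--Amp\`ere mass by the Lipschitz constant.

\section{The slip-line structure}\label{sec:slip}

Write $D^2\psi=H\Ll+D_s^2\psi$, where $D_s^2\psi$ is singular. Since $D\psi\in BV_{\rm loc}$, Alberti's theorem \cite{Alberti} shows that the density of $D^2_s\psi$ with respect to its total variation has rank one. It is also symmetric, so it has the form $\pm n\otimes n$ with $|n|=1$. The singular part $\mu^s$ of $\mu$ therefore splits into mutually singular measures $\mu_+$ and $\mu_-$ with
\begin{equation}\label{eq:split}
D_s^2\psi=n\otimes n\,(\mu_+-\mu_-),\qquad n=i\tau,\qquad \tau^2=\pm\sigma(q)\quad\mu_\pm\text{-a.e.}
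\end{equation}
Here $\tau^2$ is a complex square. At this stage, the Borel unit field $\tau$ is determined only up to sign. Reversing signs exchanges $\mu_+$ and $\mu_-$, so we mostly work with $\mu_+$.

\subsection{Balance of the singular part}

For fixed $t$, the mollifications of the measure $\cof D^2\psi-tI\Ll$ converge strictly on every open $V\Subset\Omega$ whose boundary is null for its total variation. The map $A\mapsto A^+$ is continuous and one-homogeneous. Hence Reshetnyak's continuity theorem \cite[Theorem~2.39]{AFP} gives, locally in $\Omega$,
\begin{equation}\label{eq:Mt}
M_t^r\overset*\rightharpoonup M_t:=(\cof H-tI)^+\Ll+\tau\otimes\tau\,\mu_+\qquad\text{as }r\to0.
\end{equation}
As $t\to+\infty$, the measures $M_t$ converge to $\tau\otimes\tau\,\mu_+$ locally in total variation. The next lemma says that the divergence of this limit has no component along $\tau$.

\begin{lemma}[Absence of tangential sources]\label{lem:balance}
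For every open $V\Subset\Omega$, there is $C$ such that
\[
\Bigl|\int\tau\cdot\partial_\tau w\,d\mu_+\Bigr|\le C\Bigl(\int(w\cdot n)^2\,d\mu_+\Bigr)^{1/8}
\]
for all $w\in C_c^1(V;\R^2)$ with $|w|\le1$.
\end{lemma}

\begin{proof}
Let $t>0$, and let $\lambda\in[0,1]$ be the factor multiplying $CG_r$ in \eqref{eq:divM}, evaluated with $w=w(x)$. By H\"older's inequality, \eqref{eq:local}, and Lemma~\ref{lem:truncation},
\[
\Bigl|\int M_t^r:Dw\,dx\Bigr|\le C\Bigl(\int_V\lambda\,(\mu*\phi_r)\,dx\Bigr)^{1/4}
\le C\Bigl(r^2+\int_V\lambda\,(a-b)\,dx\Bigr)^{1/4}.
\]
Furthermore,
\[
\lambda\,(a-b)\le t\,\mathbf 1_{\{a>t\}}+t^{-1}|\det D^2\psi^r|+(\tr M_t^r)^{1/2}\bigl(M_t^r:(iw\otimes iw)\bigr)^{1/2}.
\]
Indeed, $b^-\le|ab|/t$ when $a>t$, and $|w\cdot e_a|=|iw\cdot e_b|$. Since $D^2\psi^r\to H$ almost everywhere, \eqref{eq:local} and \eqref{eq:Mt} give
\[
\Bigl|\int Dw:dM_t\Bigr|^4\le Ct\,\Ll(V\cap\{|H|\ge t\})+\frac Ct+C\Bigl(\int(iw\otimes iw):dM_t\Bigr)^{1/2},
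\]
with $C$ independent of $t$ and $w$. We conclude by letting $t\to\infty$, since $H\in L^1(V)$.
\end{proof}

\subsection{Hencky's relation and orientation}

For $j\ge1$, let $r_j=2^{-j}$. At points $y$ with $\dist(y,\partial\Omega)>r_j$, define
\[
Z^j=Z*\phi_{r_j},\qquad p^j=p*\phi_{r_j},\qquad \omega^j=\sigma(Z^j)e^{-ip^j},
\]
and define $g_j(y)\ge0$ by
\[
g_j(y)^2=r_j^{-2}\int\rho_{r_j}(x-y)\bigl(1-Z(x)\cdot q(y)\bigr)\,dx.
\]
Set $g_j=0$ elsewhere. By Fubini's theorem and \eqref{eq:defect},
\begin{equation}\label{eq:gj}
\limsup_{j\to\infty}\int_{B_R(x_0)}g_j^2\,d\mu\le CR^{-2}\mu(B_{4R}(x_0))\qquad\text{if }B_{4R}(x_0)\subset\Omega.
\end{equation}
Each $g_j$ is bounded, so the whole sequence is bounded in $L^2_{\rm loc}(\mu)$. Consequently,
\begin{equation}\label{eq:g}
g:=\Bigl(\sum_{j\ge1}j^{-2}g_j^2\Bigr)^{1/2}\in L^2_{\rm loc}(\mu),\qquad g_j\le jg.
\end{equation}

\begin{lemma}[Pointwise estimates for the stress]\label{lem:stress}
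At every point $y$ with $\dist(y,\partial\Omega)>r_j$,
\begin{equation}\label{eq:stress}
|Z^j-q|+|p^j-p^{j+1}|\le Cr_jg_j,\qquad |DZ^j|+|Dp^j|\le Cg_j.
\end{equation}
If $\tau$ is a unit vector with $\tau^2=\sigma(q(y))$, then
\begin{equation}\label{eq:hencky}
|\partial_\tau\omega^j(y)|\le Cr_jg_j(y)^2.
\end{equation}
If $y'$ is another such point and $|y-y'|\le r_j$, then
\begin{equation}\label{eq:twopoint}
|q(y)-q(y')|\le Cjr_j\bigl(g(y)+g(y')\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $r=r_j$. Every bounded kernel $k$ supported in $B_1$ satisfies $|k|\le C\rho$. By \eqref{eq:square},
\begin{equation}\label{eq:kernel}
\int|k_r(y-x)|\,|Z(x)-q(y)|\,dx\le Crg_j(y).
\end{equation}
This proves the bounds on $Z^j-q$ and $DZ^j$. The bound on $Dp^j$ then follows from \eqref{eq:pressure}. Next, $\phi-\phi_{1/2}=\div\xi$ for some $\xi\in C_c^\infty(B_1;\R^2)$. By \eqref{eq:pressure}, $p^j-p^{j+1}$ is a linear combination of convolutions of components of $Z$ with the kernels $(\partial_l\xi_m)_r$. These kernels have integral zero, so \eqref{eq:kernel} applies again. For \eqref{eq:twopoint}, we average
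\[
|q(y)-q(y')|\le|Z(x)-q(y)|+|Z(x)-q(y')|
\]
over $x\in B_r(y)\cap B_r(y')$, and use \eqref{eq:kernel} and \eqref{eq:g}.

To prove \eqref{eq:hencky}, keep $\tau$ and $n=i\tau$ fixed, and write $\bar\tau^2\sigma(Z^j)=\alpha+i\beta$ with $\alpha,\beta$ real. Then $\alpha=q(y)\cdot Z^j$. Since $1-q(y)\cdot Z\ge0$, the gradient of $\alpha$ satisfies the improved bound
\[
|D\alpha(y)|\le\int|D(\phi_r)(y-x)|\bigl(1-q(y)\cdot Z(x)\bigr)\,dx\le Crg_j(y)^2.
\]
In the frame $(\tau,n)$, equation \eqref{eq:pressure} gives $(\partial_\tau-i\partial_n)(\alpha+i\beta)=i(\partial_\tau+i\partial_n)p^j$. Its imaginary part is $\partial_\tau\beta-\partial_n\alpha=\partial_\tau p^j$. Hence
\[
\bar\tau^2e^{ip^j}\partial_\tau\omega^j=\partial_\tau\alpha+i\partial_n\alpha-i(\alpha+i\beta-1)\,\partial_\tau p^j.
\]
At $y$, we have $|\alpha+i\beta-1|=|Z^j-q|$, so \eqref{eq:hencky} follows from \eqref{eq:stress}.
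\end{proof}

Since $\sum jr_j<\infty$, at every point where $g<\infty$ we have $Z^j\to q$, and the limits
\[
\bar p:=\lim_jp^j,\qquad \omega:=\lim_j\omega^j=\sigma(q)e^{-i\bar p}
\]
exist. In particular, the mean stress has a value $\bar p$ at $\mu$-almost every point.

Choose $\alpha_0\in\R$ with $\mu_+(\{\omega=e^{i\alpha_0}\})=0$, and let $\arg$ take values in $[\alpha_0,\alpha_0+2\pi)$. On $\{g<\infty\}$, set
\begin{equation}\label{eq:theta}
\vartheta_+=\tfrac12(\bar p+\arg\omega),\qquad \tau_+=e^{i\vartheta_+}.
\end{equation}
Then $\tau_+^2=\sigma(q)$, so $\tau_+$ is a choice of sign for $\tau$ at $\mu_+$-almost every point.

\begin{proposition}[Orientation]\label{prop:orientation}
We have $\div(\tau_+\mu_+)=0$ in $\Omega$.
\end{proposition}

\begin{proof}
Write $\tau=\tau_+$. Let $\lambda$ be a $C^1$ function from the unit circle to $[0,1]$ that vanishes near $e^{i\alpha_0}$. Choose $F\in C^1(\R^2;\R^2)$ with $|F|\le1$ and $F(z)=\lambda(z)e^{i(\arg z)/2}$ for $|z|=1$. Then
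\[
W_j:=e^{ip^j/2}F(\omega^j)\to\lambda(\omega)\tau\qquad\mu_+\text{-a.e.}
\]
Let $\varphi\in C_c^1(\Omega)$ with $|\varphi|\le1$. Since $W_j\cdot n\to0$ in $L^2_{\rm loc}(\mu_+)$, Lemma~\ref{lem:balance} gives
\[
\int\tau\cdot\partial_\tau(\varphi W_j)\,d\mu_+\to0.
\]
As $|\omega^j|\le1$, the integrand equals
\[
(\partial_\tau\varphi)\,\tau\cdot W_j-\tfrac12\varphi\,(\partial_\tau p^j)\,W_j\cdot n+O\bigl(|\varphi|\,|\partial_\tau\omega^j|\bigr).
\]
The second term tends to zero in $L^1(\mu_+)$, because $Dp^j$ is bounded in $L^2_{\rm loc}(\mu)$. The third does so by \eqref{eq:hencky}. Thus $\int\lambda(\omega)\partial_\tau\varphi\,d\mu_+=0$. We conclude by letting $\lambda$ tend to one away from $e^{i\alpha_0}$.
\end{proof}

\subsection{Decomposition into slip lines}

\begin{theorem}[Slip-line decomposition]\label{thm:slip}
Under Assumption~\ref{hyp:min}, there are two families $\mathcal F_+$ and $\mathcal F_-$ of cross-cuts of class $W^{2,2}_{\rm loc}$, possibly empty, with the following properties.
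\begin{enumerate}
\item[(i)] For almost every $t\in\R$, there is a locally finite union $\Gamma_t^\pm$ of members of $\mathcal F_\pm$, such that
\[
\mu_\pm=\int_\R\Hh\res\Gamma_t^\pm\,dt,\qquad
D_s^2\psi=\int_\R\bigl(n\otimes n\,\Hh\res\Gamma_t^+-n\otimes n\,\Hh\res\Gamma_t^-\bigr)\,dt,
\]
where $n$ is the unit normal to the curves.
\item[(ii)] Distinct members of one family are disjoint. Members of different families are orthogonal at each common point.
\item[(iii)] If $\gamma\in\mathcal F_\pm$ and $\gamma'=e^{i\vartheta}$ with $\vartheta$ continuous, then $\bar p\circ\gamma\mp2\vartheta$ is almost everywhere equal to a constant.
\item[(iv)] If $B_{4R}(x_0)\subset\Omega$, the curvature $\kappa$ satisfies, with a universal constant,
\[
\int_\R\int_{\Gamma_t^\pm\cap B_R(x_0)}\kappa^2\,d\Hh\,dt\le CR^{-2}\mu(B_{4R}(x_0)).
\]
\end{enumerate}
\end{theorem}

We call the members of $\mathcal F_\pm$ the \emph{slip lines} of $\psi$.

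\begin{proof}
\noindent\textbf{Level curves.}
By Proposition~\ref{prop:orientation} and simple connectedness, $\tau_+\mu_+=D^\perp U$ for some $U\in BV_{\rm loc}(\Omega)$ with $|DU|(\Omega)<\infty$. Let $S_t$ be the reduced boundary of $\{U>t\}$ in $\Omega$. The coarea formula \cite[Theorem~3.40]{AFP} gives $\mu_+=\int\Hh\res S_t\,dt$. It also gives, for almost every $t$,
\begin{equation}\label{eq:level}
\Hh(S_t)<\infty,\qquad D^\perp\mathbf 1_{\{U>t\}}=\tau_+\Hh\res S_t\quad\text{in }\Omega.
\end{equation}
By \eqref{eq:gj}, \eqref{eq:g}, and Fatou's lemma, almost every $t$ also satisfies
\begin{equation}\label{eq:good}
\int_{S_t\cap V}g^2\,d\Hh+\liminf_j\int_{S_t\cap V}g_j^2\,d\Hh<\infty\qquad\text{for all open }V\Subset\Omega.
\end{equation}
We keep only these levels.

Since $\Omega$ is Lipschitz, $\{U>t\}$ has finite perimeter in $\R^2$. We use the following structure theorem; see \cite[4.2.25]{Federer} and \cite{ACMM}. For every bounded planar set $A$ of finite perimeter, there are countably many rectifiable Jordan curves $c_l$, parametrized by arclength, such that
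\[
D^\perp\mathbf 1_A=\sum_lc_l'\,\Hh\res c_l,\qquad |D\mathbf 1_A|=\sum_l\Hh\res c_l.
\]
Apply this to $A=\{U>t\}$, and let $\gamma$ be a connected component of some $c_l\cap\Omega$. By \eqref{eq:level} and \eqref{eq:good}, we have $g\circ\gamma\in L^2_{\rm loc}$ and $\gamma'=\tau_+\circ\gamma$ almost everywhere.

\medskip\noindent\textbf{Regularity and Hencky's relation.}
By \eqref{eq:hencky},
\[
|(\omega^j\circ\gamma)'|\le Cj^2r_j(g\circ\gamma)^2\to0\qquad\text{in }L^1_{\rm loc}.
\]
Thus $\omega\circ\gamma$ is almost everywhere constant. By \eqref{eq:stress}, $p^j\circ\gamma\to\bar p\circ\gamma$ in $L^2_{\rm loc}$ and $|(p^j\circ\gamma)'|\le Cg_j\circ\gamma$. Together with \eqref{eq:good}, this gives $\bar p\circ\gamma\in W^{1,2}_{\rm loc}$. By \eqref{eq:theta}, $\gamma'=e^{i\vartheta}$, where $2\vartheta-\bar p\circ\gamma$ is constant. Hence $\gamma\in W^{2,2}_{\rm loc}$, and (iii) holds.

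Suppose that $c_l\subset\Omega$ for some $l$. The preceding argument would give a continuous \emph{periodic} tangent angle for the $C^1$ Jordan curve $c_l$. This contradicts the theorem of turning tangents. Therefore every $\gamma$ is a cross-cut.

Let $\Gamma_t^+$ be the union of these cross-cuts at level $t$, and let $\mathcal F_+$ consist of the cross-cuts at all retained levels. Then $\Gamma_t^+$ agrees with $S_t$ up to an $\Hh$-null set. The union is locally finite: the lengths have a finite sum, and a cross-cut through $x$ has length at least $2\dist(x,\partial\Omega)$. Lower semicontinuity gives
\[
\int_{\Gamma_t^+\cap B_R(x_0)}\kappa^2\,d\Hh\le C\liminf_j\int_{S_t\cap B_R(x_0)}g_j^2\,d\Hh.
\]
Integrating in $t$ and using Fatou's lemma and \eqref{eq:gj} proves (iv). Reversing signs, which does not change $g$, gives $\mathcal F_-$ and $\Gamma_t^-$. Property (i) follows from \eqref{eq:split}.

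\medskip\noindent\textbf{Intersections.}
Every $\gamma\in\mathcal F_\pm$ satisfies $g\circ\gamma\in L^2_{\rm loc}$ and $(\gamma')^2=\pm\sigma(q\circ\gamma)$ almost everywhere. Suppose that two slip lines meet, and shift their parameters so that $\gamma(0)=\tilde\gamma(0)$. By \eqref{eq:twopoint} and the Cauchy--Schwarz inequality,
\[
\frac1{r_j}\int_0^{r_j/2}|q(\gamma(s))-q(\tilde\gamma(s))|\,ds
\le Cj\int_0^{r_j/2}(g\circ\gamma+g\circ\tilde\gamma)\,ds=O(j\sqrt{r_j}).
\]
Since both curves are $C^1$, we obtain $\gamma'(0)^2=-\tilde\gamma'(0)^2$ when the families differ. The curves are then orthogonal.

If the families agree, then $\gamma'(0)^2=\tilde\gamma'(0)^2$, so the curves are tangent. Near the common point, write them as graphs of functions $h$ and $\tilde h$ with small slopes over the common tangent. For almost every $s$, the difference $|h'(s)-\tilde h'(s)|$ is at most a constant times the difference of the values of $q$ at $(s,h(s))$ and $(s,\tilde h(s))$. Apply \eqref{eq:twopoint} with $r_{j+1}<|h(s)-\tilde h(s)|\le r_j$. This yields
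\[
|h'-\tilde h'|\le\Lambda\,|h-\tilde h|\log\frac1{|h-\tilde h|}\qquad\text{a.e.},
\]
where $\Lambda$ is integrable and the right-hand side is zero where $h=\tilde h$. Osgood's uniqueness criterion gives $h=\tilde h$ near the common point. Thus $\gamma\cap\tilde\gamma$ is open and closed in both curves, and $\gamma=\tilde\gamma$. This proves (ii).
\end{proof}

\subsection{Discontinuities of the velocity}

For $\gamma\in\mathcal F_\pm$, let $m(\gamma)$ be the Lebesgue measure of $\{t:\gamma\subset\Gamma_t^\pm\}$. By Theorem~\ref{thm:slip}(i) and (ii),
\[
\mu_\pm\res\gamma=m(\gamma)\,\Hh\res\gamma,\qquad \mu_\mp(\gamma)=0.
\]
Since $\mu$ is finite, only countably many slip lines have $m(\gamma)>0$. Let $\Sigma$ be their union. Given $x_0\in\Omega$, let $\gamma_\pm$ be the unique member of $\mathcal F_\pm$ through $x_0$, and set $m_\pm=m(\gamma_\pm)$. If there is no such member, set $\gamma_\pm=\varnothing$ and $m_\pm=0$.

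\begin{theorem}[Classification of interior singularities]\label{thm:pointwise}
Under Assumption~\ref{hyp:min}, let $x_0\in\Omega$. Let $(\tau,n)$ be an orthonormal frame with $\tau$ tangent to $\gamma_+$ and $n$ tangent to $\gamma_-$ at $x_0$, whenever these curves exist. There is $\ell\in\R^2$ such that
\begin{equation}\label{eq:expansion}
\psi(x_0+x)=\psi(x_0)+\ell\cdot x+\frac{m_+}2|x\cdot n|-\frac{m_-}2|x\cdot\tau|+o(|x|).
\end{equation}
If $x_0\notin\Sigma$, the essential oscillation of $v$ on $B_s(x_0)$ tends to zero as $s\to0$. Thus $\Sigma$ is exactly the discontinuity set of $v$, and the jump of $v$ across a slip line $\gamma$ is tangential with constant magnitude $m(\gamma)$.
\end{theorem}

\begin{proof}
Take $x_0=0$. We first show that
\begin{equation}\label{eq:density}
|D^2\psi|\bigl(B_s\setminus(\gamma_+\cup\gamma_-)\bigr)=o(s)\qquad\text{as }s\to0.
\end{equation}
We use the standard monotonicity inequality. If $M$ is a positive semidefinite symmetric measure whose divergence is a measure, and $0<s<R$, then
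\begin{equation}\label{eq:monotonicity}
s^{-1}\tr M(B_s)\le R^{-1}\tr M(B_R)+|\div M|(B_R).
\end{equation}
It follows by mollifying $M$ and testing its divergence with the vector field
\[
x\mapsto\bigl(\min\{s^{-1},|x|^{-1}\}-R^{-1}\bigr)^+x.
\]

\medskip\noindent\textbf{The singular part.}
Fix $R$ with $B_{4R}\subset\Omega$. Applying \eqref{eq:monotonicity} to $\tau_+\otimes\tau_+\,\Hh\res\Gamma_t^+$ gives
\[
s^{-1}\Hh(\Gamma_t^+\cap B_s)\le R^{-1}\Hh(\Gamma_t^+\cap B_R)+\int_{\Gamma_t^+\cap B_R}|\kappa|\,d\Hh.
\]
The right-hand side is integrable in $t$ by Theorem~\ref{thm:slip}. For each retained $t$, the set $\Gamma_t^+\setminus\gamma_+$ is relatively closed in $\Omega$ and does not contain the origin. Dominated convergence yields
\begin{equation}\label{eq:singdensity}
s^{-1}\mu_+(B_s\setminus\gamma_+)\to0,\qquad s^{-1}\mu_+(B_s)\to2m_+.
\end{equation}

\medskip\noindent\textbf{The absolutely continuous part.}
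Let $M_t$ be as in \eqref{eq:Mt}, with $t>0$. By \eqref{eq:divMsimple}, \eqref{eq:local}, and \eqref{eq:DC},
\[
|\div M_t|(B_R)\le C\mu(\overline{B_R})^{1/2}\le C\sqrt R
\]
for small $R$, with $C$ independent of $t$ and $R$. Since $\tr M_0\le\tr M_t+2t\Ll$, inequality \eqref{eq:monotonicity} gives
\[
\limsup_{s\to0}s^{-1}\tr M_0(B_s)\le R^{-1}\tr M_t(B_R)+C\sqrt R.
\]
Let $t\to\infty$ and then $R\to0$. By \eqref{eq:singdensity}, the right-hand side tends to $2m_+$. As $\tr M_0=\tr(H^+)\Ll+\mu_+$, it follows that $\int_{B_s}\tr(H^+)\,dx=o(s)$. Reversing signs gives the corresponding statements for $\mu_-$ and $(-H)^+$. This proves \eqref{eq:density}.

\medskip\noindent\textbf{Blow-up and continuity.}
Since $\psi$ is locally a difference of convex functions, the rescalings $(\psi(sx)-\psi(0))/s$ converge locally uniformly to a positively one-homogeneous function $\psi_*$. By \eqref{eq:density},
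\[
D^2\psi_*=m_+\,n\otimes n\,\Hh\res(\R\tau)-m_-\,\tau\otimes\tau\,\Hh\res(\R n).
\]
This determines $\psi_*$ up to a linear function and proves \eqref{eq:expansion}.

If $0\notin\Sigma$, then $|D^2\psi|(B_{4s})=o(s)$. Apply Theorem~\ref{thm:interior} with $R=s$. The gradients of $u_1$ and $u_2$ are $o(1)$ on $B_s$. The constant matrix $D^2\psi_0=D^2(\psi-u_1+u_2)$ has mass $o(s)$ on $B_s$, so the oscillation of $D\psi_0$ there is also $o(1)$. Hence the essential oscillation of $v$ on $B_s$ tends to zero. At points of $\Sigma$, by contrast, \eqref{eq:expansion} shows that $\psi$ is not differentiable, and it identifies the jump.
\end{proof}

\begin{corollary}[Singularities reach the boundary]\label{cor:boundary}
Under Assumption~\ref{hyp:min}, let $A\subset\Omega$ be compact. If $v$ is continuous on $\Omega\setminus A$, then it is continuous on $\Omega$. If $\mu$ is absolutely continuous on $\Omega\setminus A$, then $TD^2\psi\in L^1(\Omega;\R^2)$ and $\psi\in C^1(\Omega)\cap W^{2,1}_{\rm loc}(\Omega)$.
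\end{corollary}

\begin{proof}
Every cross-cut has positive length outside $A$. In the first case, \eqref{eq:expansion} gives $m(\gamma)=0$ for every slip line, so $\Sigma=\varnothing$. In the second, Theorem~\ref{thm:slip}(i) gives $\Gamma_t^\pm=\varnothing$ for almost every $t$. Hence $D_s^2\psi=0$, and again $\Sigma=\varnothing$.
\end{proof}

In particular, every minimizer of the unrelaxed problem in \cite{AG} has a continuous velocity in $\Omega$.

\subsection{Regions of positive collision intensity}

For smooth Hencky--Prandtl nets, the curvature bound below is a classical consequence of Hencky's second theorem; see \cite{Hill,Gevirtz}. Lemma~\ref{lem:stress} supplies the regularity needed to prove it for minimizers.

\begin{theorem}[Lipschitz Hencky--Prandtl net]\label{thm:net}
Under Assumption~\ref{hyp:min}, suppose that $\mu\ge c\Ll$ on an open set $V\subset\Omega$, where $c>0$. Then $Z$ and $p$ are locally Lipschitz in $V$, and $Z=q$ almost everywhere there. Writing locally $\sigma(Z)=e^{2i\vartheta}$, $\tau=e^{i\vartheta}$, and $n=i\tau$, we have almost everywhere
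\[
\partial_\tau(p-2\vartheta)=\partial_n(p+2\vartheta)=0,\qquad
\max\{|\partial_\tau\vartheta|,|\partial_n\vartheta|\}\le\frac1{\dist(\cdot,\partial V)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:gj} and \eqref{eq:stress}, $Z$ and $p$ belong to $W^{1,2}_{\rm loc}(V)$, and $Z=q$ almost everywhere in $V$. On a ball $B\Subset V$, the circle-valued map $\sigma(Z)$ has a lifting $2\vartheta\in W^{1,2}(B)$. The two differential relations are then the real and imaginary parts of \eqref{eq:pressure} in the frame $(\tau,n)$.

Set $k=\partial_n\vartheta=\div\tau\in L^2(B)$. Since $D(p-2\vartheta)=-4kn$ is curl-free, $\div(k\tau)=0$. Let $0\le\delta\in C_c^1(B)$ satisfy $|D\delta|<1$, and set $w=k\delta$. Then $\div(w\tau)=k\partial_\tau\delta$. Choose a convex $\beta\in C^1(\R)$ with bounded derivative, such that $\beta=0$ on $(-\infty,1]$ and $\beta'>0$ on $(1,\infty)$. Since $\tau\in W^{1,2}$ and $w\in L^2$, the commutator lemma of DiPerna and Lions \cite[Lemma~II.1]{DL} justifies the chain rule
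\[
\div(\beta(w)\tau)=k\bigl(\beta'(w)\partial_\tau\delta+\beta(w)-w\beta'(w)\bigr)\le k\beta'(w)(\partial_\tau\delta-1).
\]
The inequality uses $\beta(w)\le(w-1)\beta'(w)$ and $k>0$ on $\{w>1\}$. The left-hand side has integral zero. The right-hand side is negative on $\{w>1\}$ and vanishes elsewhere. Hence $k\delta\le1$ almost everywhere.

Replacing $\tau$ with $-\tau$ gives $|k|\delta\le1$. A countable choice of balls and functions $\delta$ yields $|k|\le1/\dist(\cdot,\partial V)$. The same argument applies to $\div n=-\partial_\tau\vartheta$, because $D(p+2\vartheta)=4(\partial_\tau\vartheta)\tau$. Thus $\vartheta$ is locally Lipschitz, and so is $p$.
\end{proof}

\section{Examples}\label{sec:examples}

In each example, we give a field $Z$ with $|Z|\le1$ that satisfies \eqref{eq:EL} and equals $q$ at $\mu$-almost every point. When $Z$ is smooth, integration by parts gives Assumption~\ref{hyp:min}. In the last example, one first mollifies the variation.

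\begin{example}[Jump and Cantor parts]\label{ex:straight}
For convex $f_1,f_2:\R\to\R$, the function
\[
\psi(x)=f_1(x_1+x_2)-f_2(x_1-x_2)
\]
is a local minimizer, with $Z=(1,0)$. Its slip lines are parallel to the diagonals and are weighted by the singular parts of $f_1''$ and $f_2''$. Every singularity in \eqref{eq:expansion} occurs in this way, up to a rotation. The set $\Sigma$ can be dense, and the Cantor part can be nonzero.

This also happens for smooth boundary data. Let $f$ be even and $2$-periodic, with $f''\ge-1/2$ as a measure. On $(0,1)^2$, the function $x_1x_2+f(x_1+x_2)-f(x_1-x_2)$ has trace $x_1x_2$. By \cite[Proposition~5.8]{AG}, it is a relaxed minimizer for the boundary flux of the saddle flow.
\end{example}

\begin{example}[Curved slip lines]\label{ex:circles}
Suppose that $0\notin\overline\Omega$, and let $\psi(x)=h(|x|)$, where $h'(s)/s$ is nondecreasing on $(0,\infty)$. We may take $Z=T(x\otimes x)/|x|^2$, since $\div T^*Z=2x/|x|^2$ is divergence-free. The slip lines are circular arcs. The same flow is locally minimizing on a full annulus, where they are closed circles. Thus simple connectedness is needed to conclude that slip lines reach the boundary.
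\end{example}

\begin{example}[A discontinuous dual field]\label{ex:bending}
The classical bending flow $\psi(x)=x_1^3+x_2^3$ has $TD^2\psi=(0,6(x_1-x_2))$ and $Z=(0,\operatorname{sgn}(x_1-x_2))$. Its collision intensity is positive almost everywhere, but $Z$ jumps across the diagonal. Hence the lower bound in Theorem~\ref{thm:net} cannot be replaced with positivity almost everywhere.
\end{example}

\section{Conclusions and future directions}\label{sec:conclusion}

On bounded simply connected Lipschitz domains, constant-density flows that locally minimize the collision energy have locally bounded velocities of locally bounded variation. All singular concentration of collisions is carried by two orthogonal families of slip lines that cross the domain. The classical rules for velocity discontinuities in plane rigid plasticity hold for these flows without any smoothness assumption.

Our results leave three questions open. We do not know whether lines with a nonzero jump have locally bounded curvature. We describe the absolutely continuous part by characteristics only where the collision intensity has a positive lower bound, and a full description must include discontinuities of the dual field such as the one in Example~\ref{ex:bending}. Finally, Corollary~\ref{cor:boundary} shows that the presence of singularities is decided near $\partial\Omega$. A boundary regularity theory could therefore identify the fluxes that admit a continuous optimal velocity.

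\end{document}
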